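# Bandit algorithms: Statistical robustness survives long memory up to Hurst exponent 3/4

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ashutosh, Nair, Kagrecha and Jagannathan showed that a bandit algorithm with no knowledge of the reward distributions can have regret arbitrarily close to logarithmic, provided the rewards are independent. We determine how much dependence this guarantee tolerates. Let the rewards be stationary and light-tailed, with sums over $m$ rounds having variance $O(m^{2H})$. We prove that subpolynomial regret against the best arm is attainable on every such instance if and only if $H\le 3/4$. Above this threshold, we construct two fixed instances whose regrets sum to at least order $n^{2H-3/2}$ under every algorithm. For bounded rewards with a unique best arm, one algorithm that knows neither $H$ nor the range matches this bound, and has regret arbitrarily close to logarithmic when $H\le3/4$. It does so even though, for every $H>1/2$, all algorithms must pull suboptimal arms polynomially often on some instance.

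## 1 Introduction

In a multi-armed bandit (MAB) problem, a learner repeatedly selects one of $k$ arms and sees only that arm's reward. Its *regret* is the expected reward lost, relative to always selecting the arm with the largest mean. Logarithmic regret is usually obtained by building a support or moment bound into the algorithm.

Ashutosh et al. [1] asked what happens when no such bound is known. They call an algorithm *statistically robust* if its regret is subpolynomial throughout a broad class of instances, such as all bounded ones. For independent rewards, they showed that robustness rules out $O(\log n)$ regret but permits $O(f(n)\log n)$ regret, with $f\to\infty$ as slowly as desired. They closed by asking what barriers robust learning meets in harder settings, including Markovian bandits.

Independence is itself an assumption that is difficult to verify. A standard measure of departure from it is the *Hurst exponent* $H$: sums over $m$ rounds have variance of order $m^{2H}$. Independent rewards have $H=1/2$. Larger values describe long memory, under which the best arm can look inferior for $n$ consecutive rounds with probability of order $n^{2H-2}$. This is far above the error probability $1/n$ on which confidence-bound arguments rely, so one might expect polynomial regret as soon as $H>1/2$.

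**Our contributions:** We show that the threshold is instead $H=3/4$.

First, we construct a pair of instances on one of which any given algorithm has regret of order at least $n^{2H-3/2}$. The same pair forces order $n^{2H-1}$ pulls of suboptimal arms.

Second, we give one algorithm that matches both bounds, up to constants, without knowing $H$ or the range of the rewards. For bounded instances with a unique optimal arm, the optimal rates are as follows.

| Instances | Regret | Suboptimal pulls |
|---|---|---|
| $1/2<H\le 3/4$, known range | $\log n$ | $n^{2H-1}$ |
| $1/2<H\le 3/4$, unknown range | $f(n)\log n$, for any $f\to\infty$ | $n^{2H-1}$ |
| $3/4<H<1$ | $n^{2H-3/2}$ | $n^{2H-1}$ |
| stationary ergodic | $o(\sqrt n)$ | $o(n)$ |

A second algorithm allows tied optimal arms and unbounded light-tailed rewards, at the cost of logarithmic factors. It shows that $3/4$ is the exact limit of statistical robustness for all three light-tailed classes of [1].

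**Related literature:** Later work on unknown scale and tails [2, 3, 4] assumes independent rewards. Fan and Glynn [5] show that optimized UCB algorithms can suffer polynomial regret when serial dependence is ignored.

For restless finite-state Markov arms, logarithmic regret against the best arm is attainable given bounds on the chains [6, 7], and nearly logarithmic regret is attainable without them [7]. Logarithmic bounds are also known under summable $\varphi$-mixing [8, 9]. The closest work is that of Zadorozhnyi, Blanchard and Carpentier [10], who obtain polylogarithmic instance-dependent bounds under slow polynomial mixing with a known rate. These mixing conditions hold uniformly over the past, so they exclude the long atypical stretches that matter here. Our upper bounds restrict dependence only through variances.

Our first algorithm is a variant of Tsallis-INF [11, 12]. The logarithmic bound of [12] needs a gap in every round, up to a corruption budget, and for a dependent process that budget can be linear in $n$. Seldin and Slivkins [13] treat sequences in which one arm keeps a linear lead after some time $\tau$, at an additive cost linear in $\tau$. On our examples, such a cost is at least of order $n^{2H-1}$. The idea of offsetting rare large regret by negative regret is used by Auer and Chiang [14].

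Section 2 defines the model. Section 3 gives the lower bounds and Section 4 the algorithms. All proofs are in the appendices.

## 2 Model and Preliminaries

### 2.1 Preliminaries

As in [1], let $\mathcal B\subset\mathcal{SG}\subset\mathcal{SE}$ denote all bounded, all subGaussian and all subexponential distributions. A distribution is in $\mathcal{SE}$ if $\mathbb E e^{\lambda|X|}<\infty$ for some $\lambda>0$.

An *instance* $\nu$ is the law of a stationary process $X_t=(X_{t,1},\dots,X_{t,k})$ with means $\mu_1,\dots,\mu_k$, where $k\ge2$. The arms may depend on each other. For $\mathcal M\in\{\mathcal B,\mathcal{SG},\mathcal{SE}\}$ and $H\in(1/2,1)$, let $\mathcal M_H$ be the set of instances whose one-dimensional marginals lie in $\mathcal M$ and which satisfy
$$\operatorname{Var}\Big(\sum_{t=1}^m X_{t,i}\Big)=O(m^{2H})\qquad\text{for every } i.$$
The implied constant may depend on the instance. In particular, $\mathcal M_H$ contains every i.i.d. instance with marginals in $\mathcal M$.

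The mixing coefficient $\beta(m)$ is the total variation distance between the joint law of $(X_t)_{t\le0}$ and $(X_t)_{t\ge m}$ and the product of their laws. For bounded rewards, covariances at lag $m$ are $O(\beta(m))$. Hence a bounded instance with $\beta(m)=O(m^{2H-2})$ lies in $\mathcal B_H$.

We measure the fluctuations of a reward sequence by
$$\rho_t=\max_{i}\max_{s\le t}\Big|\sum_{u=1}^s (X_{u,i}-\mu_i)\Big|.\tag{1}$$

### 2.2 Problem formulation

In round $t$, a possibly randomized algorithm selects an arm $A_t$ using its past observations, and observes $X_{t,A_t}$. The arms are *restless*: the process $X$ evolves regardless of the algorithm's choices.

Put $\mu^*=\max_i\mu_i$ and $\Delta_i=\mu^*-\mu_i$. The regret and the expected number of suboptimal pulls are
$$R_n(\nu)=n\mu^*-\mathbb E\sum_{t=1}^nX_{t,A_t},\qquad N_n(\nu)=\sum_{t=1}^n\mathbb P(\Delta_{A_t}>0).$$
For i.i.d. rewards, $R_n$ is the regret of [1] and has the same order as $N_n$. Under dependence the two can differ, and $R_n$ can be negative. Our $O(\cdot)$ and $o(\cdot)$ statements about $R_n$ are upper bounds.

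An algorithm is *consistent* over a class if, for every instance in the class and every $a>0$, we have $R_n\le n^a$ for all large $n$.

## 3 Impossibility of statistical robustness beyond $H=3/4$

The following bounds hold even if the algorithm knows that it faces one of two given instances. The instances do not depend on the horizon.

**Theorem 1.**

(a) *For every $H\in(1/2,1)$, there are $\nu^+,\nu^-\in\mathcal B_H$ and $c_H>0$ such that, for every algorithm and every $n\ge2$,*
$$R_n(\nu^+)+R_n(\nu^-)\ge c_H\,n^{2H-3/2},\qquad N_n(\nu^+)+N_n(\nu^-)\ge c_H\,n^{2H-1}.$$

(b) *For every function $f\to\infty$, there are ergodic instances $\nu^+,\nu^-$ such that, for every algorithm and infinitely many $n$,*
$$R_n(\nu^+)+R_n(\nu^-)\ge \sqrt n/f(n),\qquad N_n(\nu^+)+N_n(\nu^-)\ge n/f(n).$$

*All these instances have rewards in $\{0,1\}$, independent arms and a unique optimal arm. They satisfy $\beta(m)\to0$, with $\beta(m)=O(m^{2H-2})$ in (a).*

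The proof is in Appendix A. It uses the infinite-server model of long memory [15]. Two arms usually have a constant gap, but during occasional stretches of length $L$ the gap shrinks to order $L^{-1/2}$. With probability of order $n^{2H-2}$, the learner starts inside a stretch of length about $n$. It then cannot tell which arm is better, and loses order $\sqrt n$. The gap never changes sign, so this loss cannot be recovered elsewhere.

The ongoing stretches and their remaining lifetimes form a countable-state Markov chain. The barrier therefore already arises for hidden Markov arms.

## 4 Statistically robust algorithms

By Theorem 1, no analysis that charges a constant for each suboptimal pull can prove consistency over $\mathcal B_H$. Our algorithms rely on a different accounting. When the rewards make the optimal arm look bad, a learner who abandons that arm earns more than the arm does. This gain pays for the delay in noticing its recovery.

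Following [1], call $f:\mathbb N\to[1,\infty)$ *slow growing* if it is nondecreasing, tends to infinity, and is $o(t^a)$ for every $a>0$.

### 4.1 An order-optimal algorithm for bounded instances

R-INF adds two ingredients to Tsallis-INF [11, 12]: forced exploration at rate $f(t)/t$, and discounting at rate $10/t$.

> **Algorithm 1: R-INF**
>
> **Input:** $k$ arms, function $f$. Set $c=100\sqrt k$ and $S_1=0\in\mathbb R^k$.
>
> For $t=1,2,\dots$:
> 1. Set $a_t=c\sqrt t$, $\gamma_t=\min\{1,10/t\}$ and $\varepsilon_t=\min\{1/(2k),f(t)/t\}$.
> 2. Set $p_{t,i}=a_t^2/(z_t-S_{t,i})^2$, where $z_t>\max_iS_{t,i}$ is chosen so that $\sum_ip_{t,i}=1$.
> 3. Pull arm $i$ with probability $q_{t,i}=(1-k\varepsilon_t)p_{t,i}+\varepsilon_t$.
> 4. Set $\hat x_{t,i}=X_{t,i}\mathbf 1\{A_t=i\}/q_{t,i}$ and $S_{t+1}=(1-\gamma_t)(S_t+\hat x_t)$.

**Theorem 2.** *Run R-INF with a slow growing $f$ on a bounded instance $\nu$ with a unique optimal arm. If $\nu\in\mathcal B_H$, then $N_n=O(n^{2H-1})$ and*
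$$R_n=\begin{cases}O(f(n)\log n),& H\le 3/4,\\ O(n^{2H-3/2}),&H>3/4.\end{cases}$$
*If $\nu$ is only assumed ergodic, then $R_n=o(\sqrt n)$ and $N_n=o(n)$. For rewards in $[-1,1]$, all these conclusions also hold with $f\equiv1$.*

Each part of the theorem is sharp.

- The polynomial rates and the ergodic rates match Theorem 1.
- With a known range, order $\log n$ is necessary already for i.i.d. Bernoulli rewards [16].
- With an unknown range, the factor $f$ cannot be dropped. By [1, Theorem 1], consistency over bounded i.i.d. instances forces $R_n/\log n\to\infty$ on each such instance with a suboptimal arm. The alternatives used in that proof have a unique optimal arm.

Theorem 2 follows from a bound for individual sequences, which involves no stochastic assumption.

**Proposition 1.** *Let $x_1,x_2,\ldots\in[-M,M]^k$ be any fixed reward sequence. Let $\mu\in[-M,M]^k$ satisfy $\Delta:=\mu_1-\max_{i\ne1}\mu_i>0$, and define $\rho_t$ from $x$ and $\mu$ by (1). Suppose that $f$ is slow growing, or that $f\equiv1$ and $M=1$. Then, for $n\ge2$, R-INF satisfies*
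$$\sum_{t=1}^n\big(x_{t,1}-\mathbb E\,x_{t,A_t}\big)\le Cf(n)\log n+C\sum_{t=1}^n\frac{\rho_t^2}{t^{5/2}},$$
$$\sum_{t=1}^n\mathbb P(A_t\ne1)\le Cf(n)\log n+C\sum_{t=1}^n\frac{\rho_t^2}{t^{2}},$$
*where $C$ depends only on $k,M,\Delta$ and $f$.*

Both results are proved in Appendix B.

### 4.2 An algorithm for arbitrary light-tailed instances

When several arms are optimal, switching between them can lose reward under dependence. We therefore compete with their uniform mixture.

R-EXP keeps a set $\mathcal C$ of apparently optimal arms. It runs exponential weights [17] over the arms and one favoured expert, numbered $0$, which plays uniformly on $\mathcal C$. Obtaining nearly constant regret against a favoured mixture is an idea from [18, 19].

> **Algorithm 2: R-EXP**
>
> Pull any arm in round 1, and let $\mathcal C$ contain all arms. Epoch $j\ge1$ consists of rounds $2^j,\dots,2^{j+1}-1$. In epoch $j$:
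> 1. Set $T=2^j$, $\eta=T^{-1/2}$, $\kappa=24k\eta$, $K=T/j^4$ and $\varepsilon=\min\{1/(2k),j^{10}/T\}$.
> 2. Convert a reward $x$ to the loss $\ell=\frac12-\frac{\bar x}{2j^2}\in[0,1]$, where $\bar x$ is $x$ clipped to $[-j^2,j^2]$.
> 3. Initialize $L_0=0$, $L_i=j\sqrt T$ for arms $i\in\mathcal C$, and $L_i=K$ for arms $i\notin\mathcal C$.
> 4. In each round:
>    - Let $(w_0,\dots,w_k)$ be the probability vector with $w_e\propto \exp(-\eta L_e)$. Set $p_i=w_i+w_0\mathbf 1\{i\in\mathcal C\}/|\mathcal C|$.
>    - Pull arm $i$ with probability $q_i=(1-k\varepsilon)p_i+\varepsilon$.
>    - Set $\hat\ell_i=\ell_i\mathbf 1\{A_t=i\}/q_i$ and $\hat\ell_0=|\mathcal C|^{-1}\sum_{i\in\mathcal C}\hat\ell_i$.
>    - Add $\hat\ell_0$ to $L_0$, and add $\hat\ell_i+\kappa$ to $L_i$ for each arm $i$.
> 5. Let $\hat\Lambda_i$ be the sum of $\hat\ell_i$ over the epoch. Replace $\mathcal C$ by the set of arms $i$ with $\hat\Lambda_i\le\min_{1\le l\le k}\hat\Lambda_l+T/j^3$.

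**Theorem 3.** *For every $H\in(1/2,1)$ and every $\nu\in\mathcal{SE}_H$, R-EXP satisfies*
$$R_n=O\big(\log^{13}n+n^{2H-3/2}\log^7n\big).$$

The proof is in Appendix C. Theorems 1 and 3 together locate the limit of statistical robustness.

**Corollary 1.** *Let $\mathcal M\in\{\mathcal B,\mathcal{SG},\mathcal{SE}\}$. An algorithm that is consistent over $\mathcal M_H$ exists if and only if $H\le3/4$.*

## 5 Concluding remarks

The nearly logarithmic guarantee of [1] extends well into the long-memory regime and stops at $H=3/4$. In terms of polynomial mixing rates, the boundary is $\beta(m)\asymp m^{-1/2}$. For $1/2<H\le3/4$, the learner cannot reliably identify the best arm, yet it can earn almost as much as that arm.

We have not optimized the dependence on $k$ and the gaps, or the logarithmic factors in Theorem 3. Heavy-tailed marginals are not covered by our upper bounds.

## Appendix A. Proof of Theorem 1: Lower bounds

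**Construction.** Fix $\lambda_1,\lambda_2,\ldots\ge0$ with $\sum_j\lambda_j\le1/4$. Independently for each $j\ge1$ and $s\in\mathbb Z$, place a *level-$j$ mark* at $s$ with probability $\lambda_j2^{-j}$. This mark *covers* rounds $s,\dots,s+2^j-1$.

Each round is almost surely covered by finitely many marks. Let $J_t$ be the highest level covering round $t$, with $J_t=0$ if there is none. Put $\delta_t=2^{-J_t/2}/4$.

Given the marks, all rewards are independent. Under $\nu^\pm$, arm 1 is Bernoulli$(1/2\pm\delta_t)$ and arm 2 is Bernoulli$(1/2)$. Any other arms pay $0$. Both instances are stationary. The unique optimal arm is arm 1 under $\nu^+$ and arm 2 under $\nu^-$.

**Mixing.** Generate the rewards from the marks and i.i.d. uniform variables. The probability that some mark covers both round $0$ and round $m$ is at most $r_m=\sum_{j:2^j>m}\lambda_j$. If all such marks are deleted, then $(X_t)_{t\le0}$ and $(X_t)_{t\ge m}$ depend on disjoint sets of independent variables. The joint law is therefore within $r_m$ of a product law, and each marginal is within $r_m$ of the corresponding factor. Hence
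$$\beta(m)\le3r_m\to0.\tag{2}$$
In particular, both instances are ergodic.

**Regret.** Fix $j\ge1$ with $2^j\le n$. Let $E$ be the event that a level-$j$ mark covers all of the rounds $1,\dots,2^{j-1}$, and that no higher mark covers any of them.

At least $2^{j-1}$ positions meet the first requirement, so it holds with probability at least $1-e^{-\lambda_j/2}\ge\lambda_j/4$. The expected number of marks violating the second requirement is at most $2\sum_l\lambda_l\le1/2$. The two requirements are independent, so $\mathbb P(E)\ge\lambda_j/8$.

Let $\mathbb P_\pm$ denote probability under $\nu^\pm$ given the marks. Write $R_n=\sum_t\mathbb E[X_{t,i^*}-X_{t,A_t}]$, where $i^*$ is the optimal arm. Given the marks, $A_t$ is independent of $X_t$. The conditional contributions of round $t$ to the two regrets thus sum to at least
$$\delta_t\big(\mathbb P_+(A_t\ne1)+\mathbb P_-(A_t=1)\big)\ge0.$$

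On $E$, we have $\delta_t=\delta:=2^{-j/2}/4$ for $t\le2^{j-1}$. The relative entropy between Bernoulli$(1/2+\delta)$ and Bernoulli$(1/2-\delta)$ is
$$2\delta\log\frac{1+2\delta}{1-2\delta}\le16\delta^2=2^{-j}.$$
By the chain rule, the relative entropy between the two laws of the first $2^{j-1}$ rounds is at most $1/2$. Pinsker's inequality gives $\mathbb P_+(A_t\ne1)+\mathbb P_-(A_t=1)\ge1/2$ in each of these rounds. Therefore
$$R_n(\nu^+)+R_n(\nu^-)\ge\frac{\lambda_j2^{j/2}}{128},\qquad N_n(\nu^+)+N_n(\nu^-)\ge\frac{\lambda_j2^j}{32}.\tag{3}$$

For (a), take $\lambda_j$ proportional to $2^{j(2H-2)}$. By (2), $\beta(m)=O(m^{2H-2})$, so $\nu^\pm\in\mathcal B_H$. Apply (3) with $j=\lfloor\log_2n\rfloor$.

For (b), choose $j_1<j_2<\cdots$ with $f(2^{j_l})\ge2^{l+9}$. Set $\lambda_{j_l}=2^{-l-2}$, and $\lambda_j=0$ for all other $j$. Apply (3) with $j=j_l$ and $n=2^{j_l}$. ∎

## Appendix B. Proof of Theorem 2: Upper bounds for R-INF

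Sections B.1 and B.2 use the setting of Proposition 1. Expectations are over the algorithm's randomization, and $\mathbb E_t$ conditions on the rounds before $t$. Constants $C$ depend only on $k,M,\Delta,f$ and may change from line to line.

Choose $t_0\ge60$ so that, for all $t\ge t_0$,
$$\varepsilon_t=f(t)/t,\qquad a_t\ge20M,\qquad c\sqrt{f(t)}\ge96M.$$
If $f$ is slow growing, also require $\sqrt{f(t_0)}\ge2cM^2/\Delta$.

Write $G_{t,i}=z_t-S_{t,i}=a_t/\sqrt{p_{t,i}}$. For $t\ge t_0$ we have $q_{t,i}\ge p_{t,i}/2$ and $q_{t,i}\ge f(t)/t$. The first bound, and the geometric mean of the two, give
$$\frac1{q_{t,i}}\le\min\Big\{\frac{2G_{t,i}^2}{c^2t},\ \frac{2G_{t,i}}{c\sqrt{f(t)}}\Big\}.\tag{4}$$

### B.1 Regret in terms of the sampling probabilities

Put $U_t=\sum_{i\ne1}\sqrt{p_{t,i}}$. The first lemma is the usual potential argument for Tsallis-INF, adapted to discounting.

**Lemma 1.** *For $n\ge2$,*
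$$\sum_{t\le n}(x_{t,1}-\mathbb E\,x_{t,A_t})\le Cf(n)\log n+C\sum_{t\le n}\frac{\mathbb E U_t}{\sqrt t}.$$

*Proof.* For $a>0$ and $v\in\mathbb R^k$, define
$$\Phi_a(v)=\max_p\Big\{\langle p,v\rangle+2a\sum_i\sqrt{p_i}\Big\}-2a-v_1=\min_{z>\max_i v_i}\Big\{z+\sum_i\frac{a^2}{z-v_i}\Big\}-2a-v_1,$$
where $p$ ranges over probability vectors. The two forms agree because $2a\sqrt{p_i}\le p_i(z-v_i)+a^2/(z-v_i)$, with equality when $p_i=a^2/(z-v_i)^2$. At $(a_t,S_t)$, the optimizers are $p_t$ and $z_t$. Concentrating $p$ on arm 1 shows that $\Phi_a\ge0$.

Fix $t\ge t_0$. Let $b=\hat x_{t,1}$ if $p_{t,1}\ge1/2$, and $b=0$ otherwise. Put $d_i=\hat x_{t,i}-b$. We have $|b|\le4M\le G_{t,i}/4$, and (4) gives $|\hat x_{t,i}|\le G_{t,i}/4$. So $|d_i|\le G_{t,i}/2$. Use $z=z_t+b$ in the minimum, together with the identity
$$\frac{a^2}{G-d}-\frac{a^2}G=\frac{a^2}{G^2}\Big(d+\frac{d^2}{G-d}\Big).$$
This yields
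$$\Phi_{a_t}(S_t+\hat x_t)-\Phi_{a_t}(S_t)\le\langle p_t,\hat x_t\rangle-\hat x_{t,1}+\frac2{a_t}\sum_ip_{t,i}^{3/2}d_i^2.$$

If $p_{t,1}\ge1/2$, then $d_1=0$ and $\mathbb E_td_i^2\le2M^2/p_{t,i}+4M^2$ for $i\ne1$. Otherwise, $\mathbb E_td_i^2\le2M^2/p_{t,i}$ for all $i$, and $\sqrt{p_{t,1}}\le U_t$. In both cases,
$$x_{t,1}-\langle p_t,x_t\rangle\le\Phi_{a_t}(S_t)-\mathbb E_t\Phi_{a_t}(S_t+\hat x_t)+12M^2U_t/a_t.\tag{5}$$

Next put $a'=(1-\gamma_t)a_t$, so that $0\le a_{t+1}-a'\le11c/\sqrt t$. By homogeneity and nonnegativity,
$$\Phi_{a'}(S_{t+1})=(1-\gamma_t)\Phi_{a_t}(S_t+\hat x_t)\le\Phi_{a_t}(S_t+\hat x_t).$$
Evaluate the maximum defining $\Phi_{a'}(S_{t+1})$ at $p_{t+1}$, and use $\sum_i\sqrt{p_{t+1,i}}-1\le U_{t+1}$. We obtain
$$\Phi_{a_{t+1}}(S_{t+1})\le\Phi_{a_t}(S_t+\hat x_t)+22c\,U_{t+1}/\sqrt t.\tag{6}$$

Sum (5) over $t_0\le t\le n$ and telescope using (6). The initial potential and the rounds before $t_0$ contribute at most $C$. Sampling from $q_t$ instead of $p_t$ costs at most $2Mk\sum_{t\le n}\varepsilon_t\le Cf(n)\log n$. ∎

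### B.2 Decay of the sampling probabilities

**Lemma 2.** *For every $T\ge1$ and $i\ne1$,*
$$\mathbb E\sqrt{p_{T,i}}\le C\Big(\frac1{\sqrt T}+\frac{\rho_T^2}{T^2}\Big),\qquad\mathbb E\,p_{T,i}\le C\Big(\frac1T+\frac{\rho_T^2}{T^2}\Big).$$

The square on $\rho_T$ in the first bound is what produces the threshold $3/4$. It does not follow from the second bound by Jensen's inequality.

*Proof.* Fix $T$ and set
$$w=a_T\sqrt k+8\rho_T,\qquad s=\lceil\max\{t_0,380w/\Delta\}\rceil.$$
Then $s\le Cw$ and $w^2\le C(T+\rho_T^2)$. If $T<s$, then $1\le Cw^2/T^2$ and both claims hold. Assume from now on that $T\ge s$.

**Step 1: removing the fluctuations of the sequence.** Define vectors $e_1=0$ and $e_{t+1}=(1-\gamma_t)(e_t+x_t-\mu)$. Then $e_t$ is a weighted sum of the vectors $x_u-\mu$ for $u<t$. The weights lie in $[0,1]$ and are nondecreasing in $u$. Summation by parts gives $|e_{t,i}|\le2\rho_T$ for $t\le T$.

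For $i\ne1$, define the corrected lead of arm 1 by
$$Z_{t,i}=\frac{(S_{t,1}-e_{t,1})-(S_{t,i}-e_{t,i})}{w}.$$
With $\xi_{t,i}=(\hat x_{t,1}-x_{t,1})-(\hat x_{t,i}-x_{t,i})$, we have, for $t\le T$,
$$Z_{t+1,i}=(1-\gamma_t)\Big(Z_{t,i}+\frac{\Delta_i+\xi_{t,i}}w\Big),\qquad|wZ_{t,i}-(S_{t,1}-S_{t,i})|\le4\rho_T.\tag{7}$$

**Step 2: a Lyapunov function.** Let
$$\phi(y)=\begin{cases}(1+y)^{-2},&y\ge0,\\1-2y+3y^2,&y<0.\end{cases}$$
This function is decreasing, convex and twice continuously differentiable, with
$$\phi''(y)=6(1+y^+)^{-4}\le3|\phi'(y)|.$$
Here $y^+=\max\{y,0\}$. Put $V_t=\sum_{i\ne1}\phi(Z_{t,i})$ and $D_t=\sum_{i\ne1}|\phi'(Z_{t,i})|$.

Fix $s\le t<T$ and drop the index $t$. Note that $\gamma=10/t\le1/6$. By (7), $Z_{t+1,i}$ is the average of the three numbers
$$Z_i+\frac{3(1-\gamma)\Delta_i}w,\qquad(1-3\gamma)Z_i,\qquad Z_i+\zeta_i,\quad\text{where }\zeta_i=\frac{3(1-\gamma)\xi_i}w.$$
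By convexity, it suffices to bound $\phi$ at each of them.

*The gap term.* We have $3(1-\gamma)\Delta_i\ge2\Delta$. Also $2\Delta/w\le1/5$, because $w\ge20M\ge10\Delta$. Since $\phi''\le3|\phi'|$, the function $|\phi'|$ loses at most a factor $e^{3/5}<2$ over an interval of length $1/5$. Thus
$$\phi\big(Z_i+3(1-\gamma)\Delta_i/w\big)\le\phi(Z_i)-\Delta|\phi'(Z_i)|/w.\tag{8}$$

*The discount term.* There are three ranges.

- For $y\ge0$, $\phi((1-3\gamma)y)\le(1-3\gamma)^{-2}\phi(y)\le(1+18\gamma)\phi(y)$.
- For $-1<y<0$, $\phi((1-3\gamma)y)\le\phi(y)$.
- For $y\le-1$, $\phi((1-3\gamma)y)\le\phi(y)-3\gamma(\phi(y)-1)\le(1-\gamma)\phi(y)$.

Hence
$$\phi((1-3\gamma)Z_i)\le\Big(1-\frac{10}t\Big)\phi(Z_i)+\frac{190}t\phi(Z_i)\mathbf 1\{Z_i>-1\}.\tag{9}$$

*The noise term.* Let $N=\max_{l\ne1}(-Z_l)^+$ and $h_i=1+N+Z_i^+$. Some arm has $p_l\ge1/k$, so $\min_lG_l\le a_T\sqrt k$. By (7),
$$G_1\le a_T\sqrt k+4\rho_T+wN,\qquad G_i\le G_1+wZ_i+4\rho_T.$$
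Both are at most $wh_i$.

With $Q_i=1/q_1+1/q_i$, we have $|\xi_i|\le2MQ_i$ and $\mathbb E_t\xi_i^2\le M^2Q_i$. So (4) gives
$$\mathbb E_t\zeta_i=0,\qquad|\zeta_i|\le\frac{h_i}4,\qquad\mathbb E_t\zeta_i^2\le36M^2\min\Big\{\frac{h_i^2}{c^2t},\frac{h_i}{cw\sqrt{f(t)}}\Big\}.$$

Let $m_i$ be the maximum of $\phi''$ within distance $h_i/4$ of $Z_i$. We claim that
$$m_ih_i^2\le384V,\qquad m_ih_i\le384D.$$

- Suppose $Z_i\ge1+N$. Then $h_i\le2Z_i$, so $m_i\le96(1+Z_i)^{-4}$. Both claims follow from the $i$th terms of $V$ and $D$.
- Suppose $Z_i<1+N$. Then $h_i\le2(1+N)$ and $m_i\le6$, so it suffices to show $(1+N)^2\le4V$ and $1+N\le4D$. If $N>0$, use the term with $Z_l=-N$. If $N=0$, use the $i$th term, for which $0\le Z_i<1$.

Apply Taylor's theorem and note that $18\cdot384\,k\le c^2$. We get
$$\sum_{i\ne1}\mathbb E_t\phi(Z_i+\zeta_i)-V\le M^2\min\Big\{\frac Vt,\frac{cD}{w\sqrt{f(t)}}\Big\}\le\frac Vt+\frac{\Delta D}{2w}.\tag{10}$$
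The last inequality uses the first entry of the minimum when $f\equiv1$ and $M=1$. It uses the second entry when $f$ is slow growing.

**Step 3: solving the recursion.** Adding (8), (9) and (10) gives
$$3(\mathbb E_tV_{t+1}-V)\le-\frac{9V}t+\sum_{i:Z_i>-1}\Big(\frac{190}t\phi(Z_i)-\frac\Delta{2w}|\phi'(Z_i)|\Big).$$
For $y>-1$, we have $\phi(y)\le(1+y^+)|\phi'(y)|$. By the choice of $s$, a summand is nonpositive if $1+Z_i^+\le t/s$. Otherwise $Z_i>0$ and $\phi(Z_i)\le s^2/t^2$. Therefore
$$\mathbb EV_{t+1}\le\Big(1-\frac3t\Big)\mathbb EV_t+\frac{64ks^2}{t^3}.\tag{11}$$

To start the recursion, note that $wZ_{s,i}$ is a weighted sum of $\Delta_i+\xi_{u,i}$ over $u<s$, with deterministic weights in $[0,1]$. The $\xi_{u,i}$ are martingale differences with $\mathbb E\xi_{u,i}^2\le2M^2\max\{2k,u\}$. Hence $\mathbb EZ_{s,i}^2\le Cs^2/w^2\le C$. Since $\phi(y)\le2+4y^2$, we get $\mathbb EV_s\le C$.

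Let $C_0=\max\{\mathbb EV_s,64k\}$. Induction in (11), using $(1-2/t)/t^2\le(t+1)^{-2}$, gives $\mathbb EV_t\le C_0s^2/t^2$ for $s\le t\le T$. In particular,
$$\mathbb EV_T\le Cw^2/T^2.\tag{12}$$

**Step 4: returning to the probabilities.** If $Z_{T,i}\ge1$, then (7) gives
$$G_{T,i}\ge S_{T,1}-S_{T,i}\ge w(Z_{T,i}-1/2)\ge w(1+Z_{T,i})/4.$$
If $Z_{T,i}<1$, then $4V_T\ge1$. In either case,
$$\sqrt{p_{T,i}}\le\frac{4a_T}w\sqrt{V_T}+4V_T,\qquad p_{T,i}\le16V_T.$$
Take expectations. The lemma follows from (12), $\mathbb E\sqrt{V_T}\le\sqrt{\mathbb EV_T}$ and $w^2\le C(T+\rho_T^2)$. ∎

Lemmas 1 and 2 give the first bound of Proposition 1. The second follows from Lemma 2 and $q_{t,i}\le p_{t,i}+\varepsilon_t$.

### B.3 Averaging over the rewards

We use a standard dyadic maximal inequality.

**Lemma 3.** *If $\nu\in\mathcal{SE}_H$, then $\mathbb E\rho_t^2=O(t^{2H})$.*

*Proof.* By monotonicity, it suffices to take $t=2^m$. Every initial segment of $\{1,\dots,2^m\}$ is a disjoint union of dyadic intervals, with at most one of each length. There are $2^{m-l}$ dyadic intervals of length $2^l$. The largest absolute centred sum over these intervals and all arms therefore has $L^2$ norm $O(2^{(m-l)/2}2^{lH})$. Since $H>1/2$, summing over $l\le m$ gives $O(2^{mH})$. ∎

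To prove Theorem 2, label the optimal arm 1, condition on the reward sequence, and apply Proposition 1 with the true means. Its constant does not depend on the sequence. Lemma 3 gives
$$R_n=O\Big(f(n)\log n+\sum_{t\le n}t^{2H-5/2}\Big),\qquad N_n=O\Big(f(n)\log n+\sum_{t\le n}t^{2H-2}\Big).$$
These are the stated rates.

For a bounded ergodic instance, Birkhoff's theorem gives $\rho_t/t\to0$ almost surely. Bounded convergence gives $\mathbb E\rho_t^2=o(t^2)$. Proposition 1 then yields $R_n=o(\sqrt n)$ and $N_n=o(n)$. ∎

## Appendix C. Proof of Theorem 3: Upper bound for R-EXP

We condition on the reward sequence until Section C.3. Constants $C$, and the meaning of "large $j$", may depend on the instance but not on the sequence.

### C.1 A single epoch

Fix a large $j$, and condition also on all earlier epochs, so that $\mathcal C$ is fixed. Call the epoch *accurate* if, for every arm and every initial segment of the epoch, the sums of $\hat\ell_i$ and $\ell_i$ differ by at most $K/8$.

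Freedman's inequality [20] states the following. If a martingale starts at zero, has increments bounded by $r$ in absolute value, and has total conditional variance at most $\sigma^2$, then its absolute value ever reaches $x$ with probability at most $2\exp(-x^2/(2\sigma^2+2rx/3))$. Taking $r=1/\varepsilon$, $\sigma^2=T/\varepsilon$ and $x=K/8$ gives
$$\mathbb P(\text{epoch }j\text{ is not accurate})\le2ke^{-j^2/192}\le T^{-2}.\tag{13}$$

**Lemma 4.** *Fix an initial segment of the epoch. Let $\Lambda$ be the algorithm's expected loss on it, and $\Lambda_i$ the loss of arm $i$. Let $\Lambda_0$ be the average of $\Lambda_i$ over $i\in\mathcal C$.*

(i) *For $i\in\mathcal C$, $\Lambda-\Lambda_i\le Cj\sqrt T$.*

(ii) *For every arm $i$, $\Lambda-\Lambda_i\le2K$.*

(iii) *If $\Lambda_i\ge\Lambda_0-K/4$ for all arms $i\notin\mathcal C$ and all initial segments, then $\Lambda-\Lambda_0\le Cj^{10}$.*

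*Proof.* Let $P=-\eta^{-1}\log\sum_{e=0}^k\exp(-\eta L_e)$. In a given round, let $z_e$ be the increment of $L_e$. Since $e^{-x}\le1-x+x^2$ for $x\ge-1$, the increment of $P$ is at least
$$\sum_ew_ez_e-\eta\sum_ew_e(z_e-b)^2\qquad\text{for any }b\in[0,1/\eta].$$
The first sum has conditional mean $\langle p,\ell\rangle+\kappa(1-w_0)$. We claim that $b$ can be chosen so that the second sum has conditional mean at most
$$24k(1-w_0)+2\sum_{i\notin\mathcal C}w_i/q_i,$$
where $i$ ranges over arms. For large $j$, we have $\kappa\le1$ and $\eta\le1/4$.

- If $w_0<1/2$, take $b=0$. By Jensen's inequality for $\hat\ell_0^2$, the sum is at most $2\sum_ip_i\hat\ell_i^2+2$. Its mean is at most $4k+2\le24k(1-w_0)$.
- If $w_0\ge1/2$, then $q_i\ge1/(4|\mathcal C|)$ for $i\in\mathcal C$, so $\hat\ell_0\le4$. Take $b=\hat\ell_0$. The term $e=0$ vanishes. For each arm, $(z_i-b)^2\le2\hat\ell_i^2+32$, which has mean at most $2/q_i+32$. The claim follows from $8k+32\le24k$.

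Since $\kappa=24k\eta$, the conditional mean increment of $P$ is at least $\langle p,\ell\rangle-2\eta\sum_{i\notin\mathcal C}w_i/q_i$.

Initially $P\ge-\eta^{-1}\log(1+ke^{-j})\ge-k$, and at all times $P\le L_e$ for every $e$. Forced exploration costs at most $k\varepsilon T=kj^{10}$. Thus, with $L_e$ evaluated at the end of the segment,
$$\Lambda\le\mathbb EL_e+k+kj^{10}+W,\qquad W=2\eta\,\mathbb E\sum_t\sum_{i\notin\mathcal C}\frac{w_{t,i}}{q_{t,i}}.$$

Since $q_i\ge w_i/2$, we have $W\le4k\sqrt T$. For an arm $i$, $\mathbb EL_i$ is at most its initial value plus $\Lambda_i+24k\sqrt T$. This proves (i) and (ii).

Under the hypothesis of (iii), an accurate epoch has $L_i-L_0\ge K/2$ throughout, for every arm $i\notin\mathcal C$. Then $w_i/q_i\le Te^{-\eta K/2}\le1/T$. Together with (13), this gives $W\le C$. Since $\mathbb EL_0=\Lambda_0$, (iii) follows. ∎

### C.2 Offsetting losses across epochs

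Write $T_j=2^j$. Let $r_{j,i}$ be the expected regret against arm $i$ in epoch $j$, measured in clipped rewards. It equals $2j^2$ times the expected difference in losses. By Lemma 4(ii),
$$r_{j,i}\le b_j:=4T_j/j^2.$$

Set $B_{j,i}=1$ if the loss of arm $i$ in epoch $j$ exceeds that of some other arm by more than $T_j/(2j^3)$. Otherwise set $B_{j,i}=0$. For large $j$, we claim that
$$r_{j,i}\le Cj^3\sqrt{T_j}+b_jB_{j-1,i}-b_{j+1}B_{j,i}.\tag{14}$$

- If $B_{j,i}=1$, apply Lemma 4(ii) to the epoch's best arm. This gives $r_{j,i}\le b_j-T_j/j\le-b_{j+1}$.
- If $B_{j,i}=0$ and $B_{j-1,i}=1$, use $r_{j,i}\le b_j$.
- If both vanish, then $i$ belongs to $\mathcal C$ in epoch $j$ whenever epoch $j-1$ is accurate. Apply (13) and Lemma 4(i).

Let $\mathcal O$ be the set of optimal arms. Write $\bar r_j$ and $\bar B_j$ for the averages of $r_{j,i}$ and $B_{j,i}$ over $i\in\mathcal O$.

Call epoch $j$ *typical* if all its rewards lie in $[-j^2,j^2]$ and
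$$\Big|\sum_{t\in I}(X_{t,i}-\mu_i)\Big|\le\frac{T_j}{4j^2}$$
for every arm $i$ and every initial segment $I$ of the epoch. This is a property of the reward sequence alone. In a typical epoch, the loss of arm $i$ on $I$ is within $K/8$ of $|I|(\frac12-\frac{\mu_i}{2j^2})$.

For large $j$, typicality has three consequences.

1. We have $\bar B_j=0$.
2. If the epoch is also accurate, the next set $\mathcal C$ equals $\mathcal O$. Indeed, $\hat\Lambda_i-\min_l\hat\Lambda_l$ is at most $K/2$ for optimal arms. For other arms it is at least $T_j\Delta_i/(2j^2)-K/2>T_j/j^3$.
3. If the current set $\mathcal C$ equals $\mathcal O$, the hypothesis of Lemma 4(iii) holds.

So if epochs $j-1$ and $j$ are both typical, then $\bar B_{j-1}=\bar B_j=0$. Moreover, (13) and Lemma 4(iii) give $\bar r_j\le Cj^{12}$. Combining this with (14), for every reward sequence and all large $j$,
$$\bar r_j\le Cj^{12}+Cj^3\sqrt{T_j}\,\mathbf 1\{\text{epoch }j-1\text{ or }j\text{ is not typical}\}+b_j\bar B_{j-1}-b_{j+1}\bar B_j.\tag{15}$$

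Lemma 4 applies to initial segments. Hence (15) also holds for the epoch cut short by the horizon, with its last term omitted. On summing over epochs, the terms involving $\bar B$ telescope and leave at most a constant.

### C.3 Averaging over the rewards

The marginals are subexponential. So for some $\lambda>0$, both $\mathbb P(|X_{t,i}|>j^2)$ and $\mathbb E(|X_{t,i}|-j^2)^+$ are $O(e^{-\lambda j^2})$. Clipping therefore changes the total regret by at most $C\sum_j2^je^{-\lambda j^2}=O(1)$. The finitely many epochs with small $j$ also contribute $O(1)$.

By stationarity, Lemma 3 and Markov's inequality,
$$\mathbb P(\text{epoch }j\text{ is not typical})\le C2^je^{-\lambda j^2}+\frac{16j^4\,\mathbb E\rho_{T_j}^2}{T_j^2}\le Cj^42^{j(2H-2)}.$$

Every arm in $\mathcal O$ has mean $\mu^*$, so $R_n$ is the average over $\mathcal O$ of the expected regrets against those arms. Taking expectations in (15) and summing gives
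$$R_n\le C+C\sum_{j\le\log_2n}\big(j^{12}+j^72^{j(2H-3/2)}\big)=O\big(\log^{13}n+n^{2H-3/2}\log^7n\big).\qquad∎$$
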